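\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{\bf An Asymptotic Square Law for the Number of Stages\\ in $k$-Batch Submodular Maximization on Large Ground Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-batch greedy strategy approximately maximizes a nondecreasing submodular function over a matroid of rank $K=kt$ on $n$ elements. It takes $t$ stages and evaluates up to $\binom nk$ sets in each. We determine what any randomized strategy can achieve in $r$ stages with $n^{k+o(1)}$ evaluations per stage, when the matroid is known, only evaluations are counted, and $n$ is sufficiently large in terms of $k$, $t$, and $r$. For functions whose total $k$-batch curvature is at most $a$, the best ratio is
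\[
1-a\exp\left(-\min\{1,r^2/t\}\right),
\]
up to an additive error $O(t^{-1/10})$ that is uniform in $k$, $r$, and $a$. The impossibility bound holds already for uniform matroids. The matching strategy works for every matroid, and needs at most $\binom nk$ evaluations per stage if $k\ge2$. Thus, as $t\to\infty$, the guarantee of $r^2$ greedy batches is what $r$ stages can deliver when $a=1$. As an application, for fixed $0<a\le1$ the harmonic bound $1/(1+a)$ takes exactly $(1+o(1))\sqrt{t\ln(1+a)}$ stages. We obtain the corresponding constant for the exponential bound when $0<a<1$.
\end{abstract}

\section{Introduction}

Many problems of assignment, covering, and sensor selection take the form
\begin{equation}\label{eq:problem}
\text{maximize } f(S)\quad\text{subject to } S\in\I,
\end{equation}
where $(X,\I)$ is a matroid of rank $K$ on $n$ elements, and $f$ is a nondecreasing submodular function with $f(\emptyset)=0$. These terms are defined in Section~II.

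Write $K=kt$. The \emph{$k$-batch greedy strategy} builds a solution in $t$ stages, each of which adds the best feasible batch of $k$ elements. A stage compares up to $\binom nk$ candidates, which can all be evaluated at once, but it must wait for the previous stage. Raising the work per stage from about $n$ to about $n^k$ therefore divides the number of stages by $k$. We ask how far this exchange can be improved: with the same work per stage, how many stages does a given performance bound require?

\subsection{Review of Previous Work}

Nemhauser et al.~\cite{NWF} obtained the bound $1-(1-1/t)^t$ for the $k$-batch greedy strategy on a uniform matroid. Conforti and Cornu\'ejols~\cite{CC} refined the bounds for $k=1$ by means of the total curvature $\alpha_1$. Liu et al.~\cite{LZCP,LZCP2} introduced the total $k$-batch curvature $\alpha_k$. They gave the harmonic bound $1/(1+\alpha_k)$ for general matroids and the exponential bound $(1-(1-\alpha_k/t)^t)/\alpha_k$ for uniform matroids. We use these two expressions as benchmarks.

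When stages are not counted, Calinescu et al.~\cite{CCPV} achieved $1-1/e$ for every matroid, and Sviridenko et al.~\cite{SVW} achieved $1-\alpha_1/e-\eps$. Neither constant can be improved with polynomially many evaluations~\cite{NW,SVW}.

Balkanski and Singer~\cite{BS} began the study of the number of stages, which they call adaptivity. They proved that a constant ratio requires $\Omega(\log n/\log\log n)$ stages of polynomial size, and they considered curvature in~\cite{BS2}. The ratio $1-1/e-\eps$ is achievable in $O(\eps^{-2}\log n)$ stages for uniform matroids~\cite{BRS,EN}, and in $O_\eps(\log n\log K)$ stages for general matroids~\cite{BRS2}. Li et al.~\cite{LLV} showed that $r$ stages must fall short of $1-1/e$ by $\Omega(\min\{1/r,\log^2n/r^3\})$, for $r$ up to a small power of $n$.

These lower bounds use ranks that are polynomial in $n$, and they do not distinguish one polynomial budget from another. If the rank is fixed and $n$ grows, the logarithmic upper bounds exceed the $t$ stages of the batch greedy strategy. We know of no earlier determination of the ratio in this regime as a function of the number of stages and the exponent $k$.

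\subsection{Main Results and Contribution}

We consider randomized strategies that know the matroid and make $n^{k+o(1)}$ evaluations in each of $r$ stages, with $n$ sufficiently large in terms of $k,t,r$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(a)=1-a\exp\left(-\min\{1,r^2/t\}\right).
\end{equation}
Theorem~\ref{thm:hard} shows that no such strategy guarantees more than $\Gamma(a)+6t^{-1/2}$ for all functions with $\alpha_k\le a$, even on a uniform matroid. Theorem~\ref{thm:alg} gives one that guarantees $\Gamma(\alpha_k)-25t^{-1/10}$ on every matroid. The two bounds meet as $t\to\infty$, for every $k\ge1$.

The square has a simple source. With $n^k$ trials, a stage can guess about $k/\delta$ elements of an unknown set of relative density $n^{-\delta}$. A nonempty set of candidates can shrink by a factor of at most $n$ in total, so the exponents $\delta$ sum to at most one over all stages. The worst case is $\delta=1/r$, which yields $kr$ elements per stage and $kr^2$ in all.

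Section~II collects definitions and known tools. Section~III proves the two theorems. Section~IV finds the number of stages needed for the harmonic and exponential bounds, and Section~V concludes.

\section{Preliminaries}

\subsection{Matroids and Curvature}

A \emph{matroid} $(X,\I)$ is a nonempty family $\I$ of subsets of $X$, called independent, with two properties. Subsets of independent sets are independent. Also, if $A,B\in\I$ and $|A|<|B|$, then some element of $B\setminus A$ can be added to $A$ without losing independence. The rank of a set is the size of its largest independent subset. Its \emph{span} consists of the elements whose addition does not increase its rank, and a \emph{flat} is a set equal to its span. Intersections of flats are flats, and a flat properly contained in another has smaller rank. In the \emph{uniform matroid} of rank $K$, the independent sets are those of size at most $K$.

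For a set function $f$, write $f(v\mid A)=f(A\cup\{v\})-f(A)$. The function is \emph{nondecreasing} if these increments are nonnegative. It is \emph{submodular} if $f(v\mid A)\ge f(v\mid B)$ whenever $A\subseteq B$ and $v\notin B$, and \emph{supermodular} if $-f$ is submodular. The \emph{total $k$-batch curvature}~\cite{LZCP} is
\[
\alpha_k=\max_{|J|=k,\ f(J)>0}\left\{1-\frac{f(X)-f(X\setminus J)}{f(J)}\right\}.
\]
Throughout, $f$ is as in~\eqref{eq:problem} and is not identically zero, so $\alpha_k\in[0,1]$. The rank is $K=kt$, where $k,t$ are positive integers, and $O$ is an optimal solution with $|O|=K$. We write $z_+=\max\{z,0\}$.

\subsection{Rounding and Tail Bounds}

For $x\in[0,1]^X$, let $F(x)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. We need the following consequence of pipage rounding.

\begin{Theorem}[\cite{CCPV}]\label{thm:pipage}
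If $x$ is a convex combination of indicator vectors of independent sets, then the support of $x$ contains an independent set $S$ with $f(S)\ge F(x)$.
\end{Theorem}

We also use two standard estimates. By Hoeffding's inequality, the average of $M$ independent variables in $[0,D]$ differs from its mean by more than $\Delta$ with probability at most $2\exp(-2M\Delta^2/D^2)$. By Chernoff's inequality, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

\section{Main Results}

We first define the class of strategies. We then bound the performance of every strategy in the class, and finally construct one that asymptotically meets the bound.

\subsection{Strategies with a Limited Number of Stages}

An \emph{$r$-stage strategy with budget $Q$} is given the matroid and works in at most $r$ stages, where $r\ge1$. In each stage it lists at most $Q$ subsets of $X$, independent or not, and then receives their values under $f$. The list may depend on earlier answers and on random choices. At the end it returns a set $S\in\I$, which need not have been evaluated. All other computation is free. Its ratio on an instance is $\E f(S)/f(O)$. The $k$-batch greedy strategy is a $t$-stage strategy with budget $\binom nk$.

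In this section $k,t,r$ are fixed and $n\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $k,t,r$, but not on $f$ or the matroid. We set $M=\lceil\ln^2n\rceil$.

\subsection{A Bound for All Strategies}

The hard instances reveal one layer of the ground set per stage, as in~\cite{KUW,BS,LLV}. The optimum is planted in the manner of~\cite{NW}, and a linear term controls the curvature as in~\cite{SVW}. What matters here is the exact balance between the density of a layer and the number of its elements that have value. As in~\cite{LLV}, we combine the layers by multiplication.

\begin{Proposition}\label{prop:product}
A product of nonnegative, nonincreasing, supermodular set functions has the same three properties.
\end{Proposition}
\begin{proof}
For two such functions $w,w'$ and $v\notin S$,
\[
-(ww')(v\mid S)=w(S)\,[-w'(v\mid S)]+w'(S\cup\{v\})\,[-w(v\mid S)].
\]
All four factors on the right are nonnegative and nonincreasing in $S$.
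\end{proof}

\begin{Theorem}\label{thm:hard}
Fix $k,t,r\ge1$, a number $a\in[0,1]$, and a budget $n^{k+o(1)}$. For all sufficiently large $n$ and every $r$-stage strategy with this budget, there is a nondecreasing submodular $f$ with $f(\emptyset)=0$ and $\alpha_k\le\alpha_1=a$ such that, on the uniform matroid of rank $K=kt$,
\[
\E f(S)\le\left(\Gamma(a)+6t^{-1/2}\right)f(O).
\]
\end{Theorem}
\begin{proof}
The claim is trivial for $t\le36$, so let $t>36$. Suppose first that $r\le\sqrt t$.

\emph{The instance.} Put $d=r+1$, $s=kd<K$, and $q=1-1/K$. For $0\le i\le d$ let $n_i=\lceil K(n/K)^{1-i/d}\rceil$. Let $U_0=X$, let $U_i$ be a uniformly random subset of $U_{i-1}$ of size $n_i$, and let $L_i=U_{i-1}\setminus U_i$. Note that $|U_d|=K$. Define
\[
\phi(u)=\begin{cases}q^u,&0\le u\le s,\\ q^s\left(1-(u-s)/K\right),&s\le u\le K.\end{cases}
\]
Since $\phi(u)-\phi(u+1)=q^{\min\{u,s\}}/K$, this sequence is decreasing and convex. Also $0\le\phi(K)\le s/K$. Set
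\begin{align*}
w(S)&=(1-|S|/M)_+\;\phi(|S\cap U_d|)\prod_{i=1}^d q^{\min\{|S\cap L_i|,\,s\}},\\
f(S)&=(1-a)\frac{|S|}{K}+a\,\frac{1-w(S)}{1+(K-1)/M}.
\end{align*}
Each factor of $w$ is a nonnegative, nonincreasing, convex function of $|S\cap A|$ for some set $A$. By Proposition~\ref{prop:product}, $f$ is nondecreasing and submodular, and clearly $f(\emptyset)=0$.

Every singleton has value $1/K$. Every increment is at least $(1-a)/K$, with equality on sets of size at least $M$. Hence $\alpha_k\le\alpha_1=a$ for large $n$. Moreover,
\begin{equation}\label{eq:opt}
1\ge f(O)\ge f(U_d)\ge1-d/t-o(1).
\end{equation}

\emph{One layer per stage.} The function
\[
w_i(S)=(1-|S|/M)_+\;q^{|S\cap U_i|}\prod_{l=1}^i q^{\min\{|S\cap L_l|,\,s\}}
\]
depends only on $U_1,\dots,U_i$. It equals $w(S)$ whenever $|S|\ge M$ or $|S\cap U_i|\le s$.

Fix the random choices of the strategy, and consider an auxiliary run in which stage $i$ is answered with $w_i$ in place of $w$. The sets listed in stage $i$ of this run depend only on $U_1,\dots,U_{i-1}$. Given these, a listed set with $|S|<M$ satisfies
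\[
\Pr(|S\cap U_i|>s)\le\left(\frac{Mn_i}{n_{i-1}}\right)^{s+1}=n^{-k-1/d+o(1)}.
\]
By a union bound, with probability $1-o(1)$ all answers are correct, and then the auxiliary run coincides with the true run. Its output $S$ depends only on $U_1,\dots,U_r$, so $S$ meets $U_d$ with probability at most $K^2/n_r=o(1)$.

If $|S|\le K$ and $S\cap U_d=\emptyset$, then $w(S)\ge(1-K/M)q^{\min\{K,ds\}}$ and $f(S)\le1-aw(S)$. Averaging over the random choices of the strategy, we find one instance for which
\[
\E f(S)\le1-aq^{\min\{K,ds\}}+o(1).
\]
We have $q^u\ge e^{-u/K}-1/(2K)$ for $0\le u\le K$, and $ds/K=d^2/t$. Also $\E f(S)/f(O)\le\E f(S)+1-f(O)$. With~\eqref{eq:opt}, this gives
\begin{equation}\label{eq:finite}
\frac{\E f(S)}{f(O)}\le1-ae^{-d^2/t}+\frac1{2K}+\frac dt+o(1).
\end{equation}
The claim follows from $d^2/t\le r^2/t+3t^{-1/2}$ and $d/t\le2t^{-1/2}$.

\emph{The case $r>\sqrt t$.} Here the argument is that of~\cite{NW}. Take $d=1$ and $s=k$, and replace the exponent $\min\{|S\cap L_1|,s\}$ by $|S\cap L_1|$. The properties of $f$ and the bound~\eqref{eq:opt} still hold. Now $w(S)=(1-|S|/M)_+q^{|S|}$ unless $|S|<M$ and $|S\cap U_1|>k$. For a fixed $S$ this exception has probability at most $n^{-k-1+o(1)}$. Answer every stage of the auxiliary run by this formula, so that the whole run is independent of $U_1$. The same reasoning bounds the ratio by $1-a/e+1/(2K)+1/t+o(1)$, as required.
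\end{proof}

\emph{Remarks}
\begin{itemize}
\item Since $\alpha_1=a$, the bound also holds under the stronger assumption that the ordinary total curvature is at most $a$.
\item Some condition on $n$ is necessary. When $\log n=o(\sqrt t)$, the algorithm of~\cite{EN} reaches $1-1/e-\eps$ in $o(\sqrt t)$ stages for every fixed $\eps>0$.
\end{itemize}

\subsection{A Strategy That Meets the Bound}

The strategy simulates the continuous greedy algorithm~\cite{CCPV} after splitting off a linear part of $f$ as in~\cite{SVW}. It guesses rounded increments of the optimal elements, an idea used in~\cite{BV}, and filters candidates through samples, as in~\cite{KMVV}. To perform many iterations in one stage, it draws proposals from outdated distributions and tests them afterwards, in the spirit of speculative sampling~\cite{LKM}.

The following proposition adapts the splitting to $\alpha_k$. Let $Y$ contain each element of $X$ independently with probability $1-1/t$. For $S\subseteq Y$ define
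\[
\ell(S)=\sum_{v\in S}\left[f(Y)-f(Y\setminus\{v\})\right],\qquad h(S)=f(S)-\ell(S),
\]
and put $O'=O\cap Y$. The function $\ell$ is nonnegative and additive. By submodularity of $f$, the function $h$ is nondecreasing and submodular on $Y$, with $h(\emptyset)=0$.

\begin{Proposition}\label{prop:split}
We have $\E f(O')\ge(1-1/t)f(O)$ and $\E\,\ell(O')\ge(1-1/t)(1-\alpha_k)f(O)$.
\end{Proposition}
\begin{proof}
By submodularity, the average of $f$ over the $u$-element subsets of $O$ is concave in $u$, and so is at least $uf(O)/K$. This proves the first inequality.

Let $c_u$ be the corresponding average of the supermodular function $\bar f(J)=f(X)-f(X\setminus J)$. Then $c_u$ is convex in $u$, $c_0=0$, and $c_k\ge(1-\alpha_k)f(O)/t$. For $v\in O'$,
\[
\ell(v)=\bar f(v\mid X\setminus Y)\ge\bar f(v\mid O\setminus Y).
\]
The size of $O\setminus Y$ is binomial with mean $k$. Its probabilities $\pi_u$ satisfy $(K-u)\pi_u=(t-1)(u+1)\pi_{u+1}$. Therefore
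\begin{align*}
\E\,\ell(O')&\ge\sum_{u=0}^{K-1}\pi_u(K-u)(c_{u+1}-c_u)
=(t-1)\sum_{u=1}^K\pi_u\,u\,(c_u-c_{u-1})\\
&\ge(t-1)\sum_{u=0}^K\pi_uc_u\ge(t-1)c_k,
\end{align*}
where the last two steps use convexity and Jensen's inequality.
\end{proof}

The first stage draws $Y$ and uses at most $2n+1$ evaluations to find $\ell$ and
\[
D=\max\{f(\{v\}):\{v\}\in\I\}\le f(O).
\]
If $D=0$, then $f(O)=0$ and any output is optimal, so assume $D>0$. Let $B$ be an independent subset of $Y$ that maximizes $\ell$. We regard $Y$ as fixed until the proof of Theorem~\ref{thm:alg}.

That theorem is trivial for $t<10^{10}$, so assume $t\ge10^{10}$. Set
\begin{gather*}
\eps=1/\lfloor t^{1/10}\rfloor\le1/10,\qquad \eta=\eps^3,\qquad m=\eps^{-4},\qquad T=Km,\\
\zeta=\eps/(TK^2),\qquad \Delta=\eps D/K,\qquad p=\lceil n^{2\eta}\rceil,\\
b=\min\{1,r/\sqrt t\},\qquad N=\lfloor T(b-5\eps)_+^2\rfloor,\qquad \beta=N/T.
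\end{gather*}
If $N=0$, the strategy returns $B$. For $N\ge1$, we first describe an \emph{advised procedure}, which may ask questions about $O'=\{o_1,\dots,o_{K'}\}$ and receives true answers. The advice will be removed at the end. ``Rounded'' always means rounded down to a multiple of $\Delta$.

The procedure performs $N$ iterations. They are grouped into at most $m$ \emph{epochs} of $K$ iterations each, the last possibly shorter. Each epoch is cut into \emph{blocks} as the procedure runs, and each block will take one stage.

For each index $i\le K'$, the procedure maintains a candidate set $C_i\ni o_i$, a flat $W_i\supseteq C_i$, and a \emph{pool} $P_i$. The pool is a list of elements of $C_i$, counted with repetitions. Deleting an element from $C_i$ also deletes all its copies from $P_i$. Call $i$ \emph{active} if $|P_i|\ge pn^{-\eta}$, and put
\[
\delta_i=\min\{\eta,\log_n(p/|P_i|)\},\qquad\Psi=\sum_i\delta_i,
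\]
with $\delta_i=\eta$ for an empty pool.

Let $A_j$ be the set of active indices after iteration $j$, and let $P_{j,i}$ be the pool of $i$ at that time. These data define a random set
\[
R_j=\{v_{l,i}:\ l\le j,\ i\in A_l,\ \xi_{l,i}=1\},\qquad R_0=\emptyset.
\]
Here $v_{l,i}$ is uniform on $P_{l,i}$, the bit $\xi_{l,i}$ equals $1$ with probability $1/T$, and all these variables are independent. The procedure is as follows.

\medskip
\textbf{Step 1.} Ask for $K'$ and for the rounded values of $\ell(o_i)$. Let $C_i$ consist of the $v\in Y$ such that $\{v\}\in\I$ and $\ell(v)$ is at least the $i$th of these values. Set $W_i=X$ and $j=1$.

\smallskip
\textbf{Step 2} (new epoch). For each $i$, let $P_i$ be a list of $p$ independent uniform samples from $C_i$.

\smallskip
\textbf{Step 3} (new block). Record $j_0=j-1$, $P_i^*=P_i$, and $\Psi^*=\Psi$.

\smallskip
\textbf{Step 4.} Draw $M$ independent copies of $R_{j-1}$. Keep a copy if its \emph{cost}
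\begin{equation}\label{eq:cost}
\sum_{l=j_0+1}^{j-1}\ \sum_{i\in A_l}\xi_{l,i}\log_n\frac{|P_i^*|}{|P_{l,i}|}
\end{equation}
is at most $(1-\eps)k$. Define $\hat g_j(v)=\frac1M\sum_{R\text{ kept}}h(v\mid R)$.

\smallskip
\textbf{Step 5.} For each $i$ that is active at the start of this step, ask for the rounded value of $\hat g_j(o_i)$, and delete from $C_i$ every $v$ with $\hat g_j(v)$ below that value. Then, while some flat $H\subsetneq W_i$ contains more than $\zeta|P_i|$ entries of $P_i$, take the first such flat in a fixed order and ask whether $o_i\in H$. If so, replace $W_i$ by $H$ and $C_i$ by $C_i\cap H$. If not, replace $C_i$ by $C_i\setminus H$.

\smallskip
\textbf{Step 6.} Iteration $j$ is now complete. Call the current block \emph{full} if
\begin{equation}\label{eq:full}
\frac{j-j_0}{T}\,(\Psi-\Psi^*)>(1-2\eps)k.
\end{equation}
If $j=N$, go to Step~7. Otherwise increase $j$ by one. Then go to Step~2 if the epoch has ended, else to Step~3 if the block is full, and else to Step~4.

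\smallskip
\textbf{Step 7.} For $j\le N$ and $i\in A_j$, independently draw $v_{j,i}$ uniformly from $P_{j,i}$. Return the set $V$ consisting of these elements and those of $B$.
\medskip

The next three lemmas bound the number of blocks, the work in a block, and the value available in $V$.

\begin{Lemma}\label{lem:blocks}
With probability $1-o(1)$, both of the following hold.
\begin{itemize}
\item[(a)] Each index lies outside $A_j$ for at most $2\eps T$ values of $j$.
\item[(b)] At most $(\sqrt\beta+2\eps)\sqrt t$ blocks are full.
\end{itemize}
\end{Lemma}
\begin{proof}
Fix an index $i$ and an epoch, and condition on the history before its pools are drawn. Let $C^0$ be the set $C_i$ at that time. At the end of the epoch, $C_i$ is the intersection of $C^0$ with at most $K$ threshold sets from Step~5 and with $O(\log n)$ flats or complements of flats. Indeed, each answer ``yes'' lowers the rank of $W_i$, and each answer ``no'' multiplies the size of a nonempty pool by at most $1-\zeta$.

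A threshold set is specified by at most $M$ sets of at most $TK$ elements and one of $O(1)$ thresholds. A flat is specified by at most $K$ elements. So the final $C_i$ belongs to a family of $\exp(O(\log^3n))$ sets that is fixed before the pools are drawn.

Consider a member of this family with density $\theta\ge n^{-\eta}$ in $C^0$. It receives fewer than $\theta p/2$ of the $p$ samples with probability at most $\exp(-n^\eta/8)$. By a union bound, with probability $1-o(1)$, every index satisfies
\[
\frac{|C_i|}{|C^0|}\le2\max\left\{n^{-\eta},\frac{|P_i|}{p}\right\}=2n^{-\delta_i}
\]
at the end of every epoch. Multiply these inequalities over the epochs, and recall that $o_i\in C_i$ throughout. For large $n$ we obtain
\begin{equation}\label{eq:total}
\sum_{\text{epochs}}(\text{final value of }\delta_i)\le1+m\log_n2\le1+\eps.
\end{equation}

An index that becomes inactive ends its epoch with $\delta_i=\eta$. By~\eqref{eq:total} this happens in at most $2/\eta$ epochs, which contain at most $2K/\eta=2\eps T$ iterations. This proves (a).

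For each block, let $\tau$ be its number of iterations divided by $T$, and let $\psi\ge0$ be the increase of $\Psi$ within it. Over all blocks, $\sum\tau=\beta$, and $\sum\psi\le(1+\eps)K$ by~\eqref{eq:total}. If $\sigma$ blocks are full, then~\eqref{eq:full} and the Cauchy--Schwarz inequality give
\[
\sigma\sqrt{(1-2\eps)k}\le\sum\sqrt{\tau\psi}\le\sqrt{\beta(1+\eps)K}.
\]
Since $(1+\eps)/(1-2\eps)\le(1+2\eps)^2$ and $\beta\le1$, this proves (b).
\end{proof}

\begin{Lemma}\label{lem:stage}
Except on an event of probability $o(1)$, the advised procedure can be simulated exactly with one stage of $O(M^2n^{k-\eps/2})$ evaluations per block and one further stage of $O(Mn)$ evaluations per epoch.
\end{Lemma}
\begin{proof}
Within an epoch we update only the pools, and we record the deletion rules for the sets $C_i$. When the epoch ends, one stage evaluates $h(v\mid R)$ for every $v\in Y$ and each of the at most $KM$ kept sets $R$. This determines the sets $C_i$. It remains to obtain, in one stage, the values of $\hat g_j$ on the pools for all iterations $j$ of a block.

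At the start of the block, do the following independently for each remaining iteration $j$ of the epoch and each of its $M$ copies. Draw bits $\xi_{l,i}$ for all $l<j$ and all $i$. Then draw $\lceil Mn^{(1-\eps)k}\rceil$ independent \emph{proposals}. A proposal is an array of independent entries $v_{l,i}$, where
\begin{itemize}
\item $v_{l,i}$ is uniform on $P_{l,i}$ for $l\le j_0$ and $i\in A_l$;
\item $v_{l,i}$ is uniform on $P_i^*$ for $j_0<l<j$ and each currently active $i$.
\end{itemize}
All these pools are already known. Evaluate $h(R)$ and $h(R\cup\{v\})$ for every subset $R$ of the entries of each proposal, and every $v$ in a current pool. A proposal has at most $TK=O(1)$ entries, so the number of evaluations is
\[
O\left(M^2n^{(1-\eps)k+2\eta}\right)=O\left(M^2n^{k-\eps/2}\right).
\]

Now perform the iterations in order. When iteration $j$ is reached, its bits and proposals have not been used, and the cost of each copy can be computed. For a kept copy, take the first proposal such that $v_{l,i}\in P_{l,i}$ whenever $j_0<l<j$, $i\in A_l$, and $\xi_{l,i}=1$.

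Each proposal passes this test with probability $n^{-\text{cost}}\ge n^{-(1-\eps)k}$. Given that it passes, the selected entries are independent and uniform on the pools $P_{l,i}$. They therefore form a copy of $R_{j-1}$ with the given bits, and its increments on the pools have already been evaluated. The probability that no proposal passes is at most $e^{-M}$. There are at most $TM$ copies in the whole run, and $TMe^{-M}=o(1)$.
\end{proof}

\begin{Lemma}\label{lem:value}
The set $V$ returned by the advised procedure satisfies
\[
\E\max_{S\subseteq V,\ S\in\I}f(S)\ge\ell(O')+(1-e^{-\beta})h(O')-(9\eps+o(1))f(O).
\]
\end{Lemma}
\begin{proof}
\emph{Most copies are kept.} Condition on the history before Step~4 of iteration $j$. The coefficient of $\xi_{l,i}$ in~\eqref{eq:cost} is the increase of $\delta_i$ from the start of the block to the end of iteration $l$, so it lies in $[0,\eta]$. The block is not yet full. Hence the mean cost is at most
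\[
\frac{j-1-j_0}{T}(\Psi-\Psi^*)\le(1-2\eps)k,
\]
and the variance is at most $\eta k$. By Chebyshev's inequality, a copy is discarded with probability at most $\eta/(\eps^2k)\le\eps$.

Let $g_j(v)=\E[\mathbf 1_{\text{kept}}\,h(v\mid R_{j-1})]$. For $v\in Y$ with $\{v\}\in\I$, the increments lie in $[0,D]$. By Hoeffding's inequality and $M\ge\ln^2n$, with probability $1-o(1)$ we have $|\hat g_j(v)-g_j(v)|\le\Delta$ for all such $v$ and all $j$. Fix a history up to Step~7 for which this bound and Lemma~\ref{lem:blocks}(a) hold. The other histories lose only $o(1)f(O)$ in expectation.

\emph{Growth of $h$.} Let $\Phi_j=\E h(R_j)$, where the pools are fixed and $R_j$ is drawn afresh. Let $O_j=\{o_i:i\in A_j\}$. By Step~5, for $i\in A_j$ every entry $v$ of $P_{j,i}$ satisfies
\[
\E h(v\mid R_{j-1})\ge g_j(v)\ge g_j(o_i)-3\Delta.
\]
For any $R\subseteq Y$ we have $\sum_{i\in A_j}h(o_i\mid R)\ge h(O_j)-h(R)$. Consequently,
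\[
\sum_{i\in A_j}g_j(o_i)\ge(1-\eps)h(O_j)-\Phi_{j-1}.
\]
For each $i\in A_j$, the probability that $\xi_{j,i}$ is the only nonzero bit of iteration $j$ is at least $(1-K/T)/T\ge(1-\eps)/T$. Since $h$ is nondecreasing,
\begin{align*}
\Phi_j-\Phi_{j-1}&\ge\frac{1-\eps}{T}\left[(1-\eps)h(O_j)-\Phi_{j-1}-3\eps D\right]\\
&\ge\frac1T\left[h(O_j)-\Phi_{j-1}-5\eps f(O)\right].
\end{align*}
Put $\omega_i=h(o_i\mid\{o_1,\dots,o_{i-1}\})\ge0$. Then $\sum_i\omega_i=h(O')$ and $h(O_j)\ge\sum_{i\in A_j}\omega_i$. So Lemma~\ref{lem:blocks}(a) gives $\frac1T\sum_j[h(O')-h(O_j)]\le2\eps h(O')$. Unrolling the recurrence from $\Phi_0=0$, we get
\begin{equation}\label{eq:growth}
\Phi_N\ge(1-e^{-\beta}-2\eps)h(O')-5\eps f(O).
\end{equation}

\emph{Independence.} Let $i\in A_j$, and let $H$ be a flat that does not contain $o_i$. At the end of iteration $j$, the flat $H\cap W_i$ is properly contained in $W_i$. Hence $H$ contains at most a fraction $\zeta$ of $P_{j,i}$.

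Start from the independent set $O_j$ and replace its elements $o_i$, one at a time, by the elements $v_{j,i}$ of Step~7. A replacement preserves size and independence unless $v_{j,i}$ lies in the span of the other current elements. That span does not contain $o_i$, so the replacement fails with probability at most $\zeta$. Thus, with probability at least $1-TK\zeta=1-\eps/K$, each set $B_j=\{v_{j,i}:i\in A_j\}$ is independent and has $|A_j|$ elements. Call such a draw \emph{valid}.

\emph{Rounding.} As a function of the draw in Step~7, define
\[
G=\E_\xi\,h(\{v_{j,i}:\xi_{j,i}=1\})+\frac1T\sum_{j\le N}\sum_{i\in A_j}\ell(v_{j,i}).
\]
By submodularity, $0\le G\le\frac1T\sum_{j,i}f(\{v_{j,i}\})\le KD$. By Step~1 and Lemma~\ref{lem:blocks}(a),
\[
\E G\ge\Phi_N+(\beta-2\eps)\ell(O')-\eps D.
\]
For a valid draw, apply Theorem~\ref{thm:pipage} to
\[
x=\frac1T\sum_{j\le N}\mathbf 1_{B_j}+(1-\beta)\mathbf 1_B.
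\]
Given the draw, the set $\{v_{j,i}:\xi_{j,i}=1\}$ contains each element $v$ independently, with probability at most $x_v$. Since $h$ is nondecreasing and $\ell$ is additive, $F(x)\ge G+(1-\beta)\ell(B)$.

For an invalid draw, the set $B$ still has value at least $(1-\beta)\ell(B)$. Invalid draws contribute at most $(\eps/K)KD$ to $\E G$, and $\ell(B)\ge\ell(O')$. The expected maximum is therefore at least
\[
\Phi_N+(1-2\eps)\ell(O')-2\eps D.
\]
Combining this with~\eqref{eq:growth}, $D\le f(O)$, and $h(O')+\ell(O')\le f(O)$ proves the lemma.
\end{proof}

It remains to remove the advice.

\begin{Theorem}\label{thm:alg}
Fix $k,t,r\ge1$. For all sufficiently large $n$, there is an $r$-stage strategy such that, for every matroid of rank $K=kt$ on $n$ elements and every nondecreasing submodular $f$ with $f(\emptyset)=0$,
\[
\E f(S)\ge\left(\Gamma(\alpha_k)-25t^{-1/10}\right)f(O).
\]
Its budget is at most $\binom nk$ if $k\ge2$, and is $n^{1+o(1)}$ if $k=1$.
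\end{Theorem}
\begin{proof}
We may assume $t\ge10^{10}$. Suppose first that $N\ge1$. The advice consists of $K'$, at most $K(T+1)$ rounded numbers in $[0,D]$, and the answers about flats. Each rounded number takes at most $K/\eps+1$ values. As seen in the proof of Lemma~\ref{lem:blocks}, there are $O(\log n)$ answers about flats, and at most $K^2$ of them are ``yes.'' So the advice always belongs to a known list of $(\log n)^{O(1)}$ strings.

After the first stage, run the simulation of Lemma~\ref{lem:stage} for all these strings in parallel, using the same random seed for each. Abandon a run if it meets an undefined instruction or needs more than $r-2$ stages. In one last stage, evaluate $B$ and all independent subsets of each returned set $V$, and output the best. Since $|V|\le(T+1)K$, every stage makes at most
\[
(n+n^{k-\eps/2})(\log n)^{O(1)}
\]
evaluations. This is within the stated budget for large $n$.

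For each seed, one of the strings consists of the true answers. By Lemmas~\ref{lem:blocks} and~\ref{lem:stage}, with probability $1-o(1)$ its run follows the advised procedure and has at most $(\sqrt\beta+2\eps)\sqrt t$ full blocks. Each epoch has at most one other block and one further stage. Since $2\le m\le\eps\sqrt t$, the total number of stages, including the first and the last, is at most
\[
(\sqrt\beta+2\eps)\sqrt t+2m+2\le(\sqrt\beta+5\eps)\sqrt t\le b\sqrt t\le r.
\]
So this run is abandoned with probability $o(1)$. For large $n$, Lemma~\ref{lem:value} and $h=f-\ell$ give
\[
\E[f(S)\mid Y]\ge(1-e^{-\beta})f(O')+e^{-\beta}\ell(O')-10\eps f(O).
\]
This inequality also holds when $N=0$, because then $\beta=0$ and $f(B)\ge\ell(B)\ge\ell(O')$.

Averaging over $Y$ with Proposition~\ref{prop:split}, we obtain
\[
\E f(S)\ge\left[(1-1/t)(1-\alpha_ke^{-\beta})-10\eps\right]f(O).
\]
Finally, $\beta\ge b^2-11\eps$ and $1/t\le\eps\le1.1\,t^{-1/10}$. The bracket is therefore at least $\Gamma(\alpha_k)-22\eps\ge\Gamma(\alpha_k)-25t^{-1/10}$.
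\end{proof}

\emph{Remarks}
\begin{itemize}
\item The strategy does not need to know $\alpha_k$.
\item On a uniform matroid with no curvature assumption, $u\le t$ greedy batches guarantee $1-(1-1/t)^u\approx1-e^{-u/t}$. For $r\le\sqrt t$, the value $\Gamma(1)$ is this guarantee with $u=r^2$.
\item For $k=1$ and $a=1$, the theorems say that the best ratio with $r\le\sqrt K$ stages of $n^{1+o(1)}$ evaluations is $1-e^{-r^2/K}+O(K^{-1/10})$, for $n$ sufficiently large.
\item The construction is meant to identify the limiting ratio. Its error term is small only for very large $t$, and we make no claim about its running time.
\end{itemize}

\section{Application: Stages Needed for the Harmonic and Exponential Bounds}

We now determine how many of the $t$ greedy stages are needed for the bounds of~\cite{LZCP}. Fix $a\in(0,1]$. For given $k$ and $t$, let $r^*(\gamma)$ be the least $r$ for which $r$-stage strategies with budget $n^{k+o(1)}$ can guarantee the ratio $\gamma$, for all sufficiently large $n$, on all instances of rank $kt$ with $\alpha_k\le a$.

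\begin{Corollary}\label{cor}
Let $\gamma_t\to\gamma\in(1-a,\,1-a/e)$ as $t\to\infty$. Then, uniformly in $k$,
\[
r^*(\gamma_t)=(1+o(1))\sqrt{t\,\ln\frac{a}{1-\gamma}}\qquad(t\to\infty).
\]
The same holds if only uniform matroids are allowed.
\end{Corollary}
\begin{proof}
Let $c=\sqrt{\ln(a/(1-\gamma))}\in(0,1)$. The function $z\mapsto1-ae^{-z^2}$ is strictly increasing on $[0,1]$ and equals $\gamma$ at $c$. Fix $0<c_1<c<c_2<1$. For all large $t$, Theorem~\ref{thm:hard} rules out every $r\le c_1\sqrt t$, and Theorem~\ref{thm:alg} shows that $r=\lceil c_2\sqrt t\,\rceil$ suffices. Neither error term depends on $k$.
\end{proof}

For the harmonic bound $\gamma=1/(1+a)$, we have $a/(1-\gamma)=1+a\in(1,e)$. Hence
\[
r^*=(1+o(1))\sqrt{t\ln(1+a)},\qquad0<a\le1.
\]
In particular, the classical ratio $1/2$ takes about $0.833\sqrt t$ stages.

The exponential bound $\gamma_t=(1-(1-a/t)^t)/a$ tends to $\gamma=(1-e^{-a})/a$. Here
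\[
\frac{1-\gamma}{a}=\frac{a-1+e^{-a}}{a^2}=\int_0^1(1-u)e^{-au}\,du,
\]
which decreases strictly from $1/2$ to $1/e$ as $a$ goes from $0$ to $1$. Corollary~\ref{cor} thus gives
\[
r^*=(1+o(1))\sqrt{t\,\ln\frac{a^2}{a-1+e^{-a}}},\qquad0<a<1.
\]
For example, at $a=1/2$ the harmonic and exponential bounds take about $0.637\sqrt t$ and $0.924\sqrt t$ stages.

The corollary does not cover the exponential bound at $a=1$. In that case Theorem~\ref{thm:hard} shows that $(1-o(1))\sqrt t$ stages are necessary, while Theorem~\ref{thm:alg} shows only that $\lceil\sqrt t\,\rceil$ stages come within $O(t^{-1/10})$ of the bound.

\section{Conclusion}

We studied randomized strategies that know the matroid and use $n^{k+o(1)}$ evaluations per stage, the budget of the $k$-batch greedy strategy. On sufficiently large ground sets, their best ratio in $r$ stages under the condition $\alpha_k\le a$ is $1-a\exp(-\min\{1,r^2/t\})$, up to an error that vanishes as $t\to\infty$. The limiting ratio is the same for uniform and general matroids. For fixed $0<a<1$, the $t$ stages behind the harmonic and exponential bounds can be reduced to explicit multiples of $\sqrt t$, and asymptotically no further. The exact ratio for small $t$, and the least $n$ for which the square law holds, remain open.

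\end{document}
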